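# Which $L_1$ Subspace Resists Faults Best? Recovery Thresholds for the Three Forms of $L_1$-norm PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the $L_1$ norm, principal-component analysis splits into three problems: free low-rank fitting, reconstruction-error minimization, and projection maximization. Markopoulos, Karystinos, and Pados asked which of them best resists faulty data. We answer this question for a low-rank signal in a large data matrix whose errors are independent, Gaussian, and of unequal sizes, a minority of which may be arbitrarily large. Each of the three subspaces beats the other two by a polynomial factor in signal strength on a natural kind of fault. Free fitting wins on scattered entries, reconstruction-error minimization wins on faulty sensors, and projection maximization wins on impulsive measurements. On no fault pattern does the $L_2$ subspace beat any of them by more than a polylogarithmic factor. We determine the threshold of projection maximization for every pattern, and the threshold exponents of all four subspaces under heavy-tailed noise of any tail index. The main tool is an inequality that controls the $L_1$ cost of all low-rank matrices at once through the heaviest row or column of the noise.

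## I. Introduction

The principal subspace of a data matrix can be defined by best low-rank approximation, by least reconstruction error, or by largest projection. The definitions agree under the $L_2$ norm. Replacing it by the $L_1$ norm, in order to limit the effect of outliers, produces three different subspaces.

Markopoulos, Karystinos, and Pados [1] set the three problems side by side and gave exact algorithms for the third. They recorded as unknown which subspace is the most resistant to faults [1, Sec. II, comment (vi)]. On the evidence of simulations, they also suggested that $L_1$ might always be preferable to $L_2$ when its cost can be afforded.

The computational side has been studied extensively [2]–[7]. The statistical guarantees that we know of concern fixed dimension [8], or other estimators such as convex programs [9], [10]. The failure of $L_2$ eigenvalue estimates under heavy tails is also understood [11]. We know of no result that compares the three $L_1$ subspaces. The breakdown point does not separate them, because a single large enough entry captures all three.

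We therefore ask how strong a signal must be for each subspace to recover it in the presence of given faults. Our findings are as follows.

1. No ranking of the three subspaces holds in general. Each one can recover signals that are polynomially too weak for both of the others.
2. Up to polylogarithmic factors, all three are at least as resistant as the $L_2$ subspace on every fault pattern of our model.
3. The $L_2$ subspace is governed by the largest row or column energy of the noise. The error-minimizing subspaces are governed by the largest row or column *sum*, with one further effect each. Projection maximization is governed by an explicit quantity that includes the total noise energy.

Section II gives the model and tabulates the thresholds. Section III treats projection maximization, and Section IV treats error minimization. Section V carries out the comparison, and Section VI states what remains open.

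## II. Problem Statement

The rows of $X\in\mathbb R^{D\times N}$ are sensors and its columns $x_j$ are measurements. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the entrywise norms and $\|\cdot\|_{\rm op}$ for the spectral norm. With $R$ ranging over $D\times K$ matrices with orthonormal columns, the problems of [1] are

$$
\mathcal P_1:\ \min_{R,S}\|X-RS^T\|_1,\qquad
\mathcal P_2:\ \min_R\|X-RR^TX\|_1,\qquad
\mathcal P_3:\ \max_R\|X^TR\|_1 .
$$

Ordinary PCA is $\mathcal P^{L_2}:\max_R\|X^TR\|_2$. We observe

$$
X=L+E,\qquad L=\lambda\sqrt D\,UV^T,\qquad E_{ij}=\sigma_{ij}g_{ij}.
$$

Here $U\in\mathbb R^{D\times K}$ has orthonormal columns. The $g_{ij}$ and the entries of $V\in\mathbb R^{N\times K}$ are independent standard normal variables. The columns of $E$ are $e_j$, and $\Sigma=[\sigma_{ij}]$ is the *fault pattern*.

Let $n=\max(D,N)\to\infty$, with $K$ and $A\ge1$ fixed and with $\lambda,U,\Sigma$ depending on $n$. We assume:

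- **(A1)** $\min(D,N)\ge n/A$.
- **(A2)** Every row of $U$ has squared norm between $1/(AD)$ and $A/D$. Thus the entries of $L$ have size about $\lambda$.
- **(A3)** All $\sigma_{ij}\ge1$. For every $\epsilon>0$ there is a $T$ such that, for large $n$, at most $\epsilon DN$ of the $\sigma_{ij}$ exceed $T$.

Assumption (A3) provides a unit noise floor and makes large faults a minority. It does not restrict their sizes or positions. By conditioning on $\Sigma$, the model covers unit Gaussian noise plus symmetric stable or Student-$t$ noise.

Let $\theta(R)=\|(I-RR^T)U\|_{\rm op}$ be the sine of the largest principal angle. After a change of basis within $R$, we have $\|R-U\|_{\rm op}\le2\theta(R)$. A problem is *consistent* if the supremum of $\theta(R)$ over its optimal solutions tends to zero in probability.

The thresholds depend on the following features of $\Sigma$.

- $W_1$ and $W_2$ are the largest $L_1$ and $L_2$ norms of a row or column. $W_r$ is the largest $L_1$ norm of a row.
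- $\Gamma=\|\Sigma\|_2+\Xi$, where $\Xi=\max_{\|r\|_2=1}\sum_j(\sum_i\sigma_{ij}^2r_i^2)^{1/2}$.
- $n\nu_\delta$ is the least $L_2$ norm that remains after deleting at most $\delta n$ rows and at most $\delta n$ columns.
- Put $\eta=1/(100KA)$. The level $p_i$ is the $(\lfloor\eta N\rfloor+1)$th largest entry of row $i$. The level $q_j$ is the $(\lfloor\eta D\rfloor+1)$th largest entry of column $j$. We set $\kappa=\max_ip_i+N^{-1}\sum_jq_j$ and $q_{\max}=\max_jq_j$.

Let $\varphi(t)=\min(t^2,|t|)$. The solution $\lambda$ of $n^2\varphi(\lambda)=w$ is

$$
\Lambda(w)=\max(\sqrt w/n,\ w/n^2).
$$

Table I shows the outcome for four fault patterns. An entry $a_*$ means that, for $\lambda=n^a$, the problem is consistent if $a>a_*$ and inconsistent if $a<a_*$. Smaller is better.

**Table I. Threshold exponents (Proposition 7).**

| Fault pattern | $\mathcal P_1$ | $\mathcal P_2$ | $\mathcal P_3$ | $\mathcal P^{L_2}$ |
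|---|---|---|---|---|
| 1. Impulsive entries, tail index $\alpha$ | $\max(\frac2\alpha-2,\frac1\alpha-1,-\frac12)$ | as $\mathcal P_1$ | $\max(\frac2\alpha-\frac32,-\frac12)$ | $\max(\frac2\alpha-1,-\frac12)$ |
| 2. Impulsive measurements, tail index $\alpha$ | $\max(\frac1\alpha-1,\frac1{2\alpha}-\frac12)$ | as $\mathcal P_1$ | $\max(\frac1\alpha-1,-\frac12)$ | $\frac1\alpha-\frac12$ |
| 3. One fault of size $n^\beta$ per row and column, $\beta>\frac12$ | $\max(\beta-2,\frac\beta2-1,-\frac12)$ | $\beta-1$ | $\beta-1$ | $\beta-1$ |
| 4. $n/\log n$ sensors with noise $n^\beta$, $\beta>1$ | $\beta-\frac12$ | $\beta-1$ | $\beta-\frac12$ | $\beta-\frac12$ |

Positive constants $c,C$ depend only on $K$ and $A$ unless stated otherwise, and "whp" means with probability tending to one. To prove inconsistency we assume the contrary, and may then pass to subsequences.

We use standard concentration inequalities [12]. An $m\times m'$ matrix $\varepsilon$ of independent signs has $\mathbb E\|\varepsilon\|_{\rm op}^2\le C\max(m,m')$. We also use symmetrization and contraction [13], [14]: for independent random 1-Lipschitz functions $f_a$ with $f_a(0)=0$, any set of vectors $t$, and any penalty $\psi$,

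$$
\mathbb E\sup_t\Big[\sum_a\big(\mathbb Ef_a(t_a)-f_a(t_a)\big)-2\psi(t)\Big]
\le2\,\mathbb E\sup_t\Big[\sum_a\varepsilon_at_a-\psi(t)\Big].\tag{1}
$$

Finally, $\Pr(|X_{ij}|\le\sigma_{ij}/20)\le1/20$. Apply Markov's inequality to the total $\sigma$-weight of such entries. For any fixed row or column, this gives

$$
\Pr\Big(\sum|X_{ij}|\ge\tfrac1{40}\sum\sigma_{ij}\Big)\ge0.9.\tag{2}
$$

The noise floor alone imposes a common limit.

**Lemma 1.** *If $\lambda=o(n^{-1/2})$, all four problems are inconsistent.*

*Proof:* Let $\mathcal A$ be the event that every optimal solution has $\theta(R)\le1/2$. Flipping rows of $X$ by random signs $\xi$ flips the rows of its optimal solutions. When $\lambda=0$, it also preserves the law of $X$.

For fixed $R$ and a column $u$ of $U$, Hoeffding's inequality and (A2) give $\Pr_\xi(\|R^T\mathrm{diag}(\xi)u\|_2^2\ge3/4)\le2Ke^{-cn}$. Hence $\Pr_0(\mathcal A)\le2Ke^{-cn}$.

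The Kullback–Leibler divergence of $\Pr_\lambda$ from $\Pr_0$ is at most $\mathbb E\|L\|_2^2/2=o(n)$. By data processing, $\Pr_\lambda(\mathcal A)\le(o(n)+\log2)/\log(1/\Pr_0(\mathcal A))\to0$. ∎

## III. The Projection-maximization Subspace

### A. The Threshold for Every Fault Pattern

**Proposition 1.** *Problem $\mathcal P_3$ is consistent if $\lambda n^{3/2}/\Gamma\to\infty$ and inconsistent if $\lambda n^{3/2}/\Gamma\to0$.*

*Proof:* Write $f_Y(R)=\|Y^TR\|_1$, $F=\max_Rf_E(R)$, and $Z=\max_{\|r\|_2=1}\|E^Tr\|_1$. Then $Z\le F\le KZ$, and $f_E$ is $KZ$-Lipschitz in the spectral norm.

We first estimate $Z$; see [15] for general bounds of this type. Symmetrization and contraction give

$$
\mathbb EZ\le\Xi+2\,\mathbb E\Big\|\sum_j\varepsilon_je_j\Big\|_2\le2\Gamma.
$$

Conversely, $\mathbb EZ\ge\sqrt{2/\pi}\,\Xi$ and $\mathbb EZ^2\ge\mathbb E\|\sum_je_j\|_2^2=\|\Sigma\|_2^2$. Moments of a Gaussian norm are comparable, so the Paley–Zygmund inequality gives $\Pr(Z\ge c\Gamma)\ge c$.

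*Consistency.* By the law of large numbers in dimension $K$, uniformly in $R=[r_1\cdots r_K]$,

$$
f_L(R)=\lambda\sqrt D\,N\Big(\sqrt{2/\pi}\sum_k\|U^Tr_k\|_2+o_P(1)\Big).
$$

The sum equals $K$ at $R=U$ and is at most $\sqrt{K(K-\theta(R)^2)}$ in general. Since $|f_X-f_L|\le KZ=O_P(\Gamma)$, the first claim follows.

*Inconsistency.* Now $|f_X-f_E|=o_P(\Gamma)$ uniformly. Consistency would therefore imply

$$
F-\max_Of_E(UO)=o_P(\Gamma),\tag{3}
$$

where $O$ ranges over $K\times K$ orthogonal matrices.

Put $\omega=N^{-1/2}\sum_j\|\Sigma_{:,j}\|_2$. By (A2), $\mathbb E\max_Of_E(UO)\le\sqrt K\sum_j\mathbb E\|U^Te_j\|_2\le C\omega$. If $\omega=o(\Gamma)$ along a subsequence, (3) contradicts the lower bound on $Z$. So assume that $\omega/\Gamma$ is bounded away from zero.

Fix $O$ and let $B=\mathrm{sgn}(E^TUO)$. Let $u$ and $b$ be the first columns of $UO$ and $B$, and put $y=Eb$. As in [1, Prop. 4], some orthonormal frame $U'\perp U$ makes $\mathrm{tr}(U'^TEB)$ equal to the nuclear norm of $(I-UU^T)EB$. Testing the frames $UO\cos t+U'\sin t$ gives

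$$
F^2\ge f_E(UO)^2+\mathrm{dist}(y,\mathrm{range}\,U)^2.\tag{4}
$$

Let $\zeta_j$ be $u^Te_j$ scaled to unit variance. Write $e_j=w_j\zeta_j+e_j'$, with $w_j$ deterministic and $e_j'$ independent of $\zeta_j$. Then $y$ has the law of $\sum_j(w_j|\zeta_j|+e_j')$. Its covariance is at least $(1-2/\pi)\,\mathrm{diag}(\rho_i^2)$, where $\rho_i=\|\Sigma_{i,:}\|_2$.

Keep the rows $I=\{i:\rho_i\le\Gamma n^{-1/4}\}$, which omits at most $\sqrt n$ rows. A unit vector that is flat on $I^c$ shows that $\sum_j\|\Sigma_{I^c,j}\|_2\le n^{1/4}\Xi$. Hence

$$
\Big(\sum_{i\in I}\rho_i^2\Big)^{1/2}\ge N^{-1/2}\sum_j\|\Sigma_{I,j}\|_2\ge\omega-o(\Gamma).
$$

The distance from $y_I$ to the range of $U_{I,:}$ has mean square at least $(1-2/\pi)(\sum_{I}\rho_i^2-K\Gamma^2/\sqrt n)$. In the representation above, it is a $\Gamma n^{-1/4}$-Lipschitz function of standard normal variables. Thus $\mathrm{dist}(y,\mathrm{range}\,U)\ge\omega/2$ whp.

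This holds simultaneously for all $O$ in any fixed finite net. The event $Z\le4\Gamma$ has probability at least $1/2$. On it, (4) gives $F-f_E(UO)\ge\omega^2/(32K\Gamma)$ throughout the net. For a fine enough net, the Lipschitz bound then contradicts (3). ∎

### B. The $L_2$ Benchmark

The consistency half of the next statement is standard. For the comparison, we need the converse for every pattern.

**Proposition 2.** *Problem $\mathcal P^{L_2}$ is consistent if $\lambda\ge W_2\log n/n$ and inconsistent if $\lambda=o(W_2/n)$.*

*Proof:* By [16], $\mathbb E\|E\|_{\rm op}^2\le CW_2^2\log n$. The nonzero singular values of $L$ are of order $\lambda n$, so Wedin's perturbation bound gives the first claim.

For the second, the argument for (2), with weights $\sigma_{ij}^2$ and an arbitrarily small constant, gives $W_2=O_P(\|E\|_{\rm op})$. Hence $\|L\|_{\rm op}=o_P(\|E\|_{\rm op})$. Consistency of the top eigenvector of $XX^T$ would give a unit vector $\hat u\in\mathrm{range}\,U$ with

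$$
EE^T\hat u=\|E\|_{\rm op}^2\,\hat u+o_P(\|E\|_{\rm op}^2).
$$

To exclude this, we show that, uniformly over unit vectors $u\in\mathrm{range}\,U$,

$$
d(u):=\mathrm{dist}(EE^Tu,\mathrm{range}\,U)\ge c\|E^Tu\|_2^2-o_P(\|E\|_{\rm op}^2).\tag{5}
$$

Both $d(u)$ and $\|E^Tu\|_2^2$ are $2\|E\|_{\rm op}^2$-Lipschitz. By a finite net, it suffices to treat a deterministic $u$.

Let $C_j$ be the covariance of $e_j$, and let $a_j=u^TC_ju\le(A/D)\,\mathrm{tr}\,C_j\le AW_2^2/D$. The covariance of $e_je_j^Tu$ is $a_jC_j+C_juu^TC_j$. For large $n$, it follows that

$$
\mathbb E\,d(u)^2\ge\tfrac12\sum_ja_j\,\mathrm{tr}\,C_j\ge\frac D{2A}\sum_ja_j^2\ge c\Big(\sum_ja_j\Big)^2.
$$

The variable $\|E^Tu\|_2^2$ has mean $\sum_ja_j$ and variance $O(W_2^4/n)$.

For a unit vector $z$, the derivative of $z^TEE^Tu$ in $g_{ij}$ is $\sigma_{ij}(z_i\,e_j^Tu+u_i\,e_j^Tz)$. The Gaussian Poincaré inequality therefore gives

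$$
\mathrm{Var}\,d(u)\le2W_2^2\,\mathbb E\max_j(e_j^Tu)^2+2\max_ja_j\,\mathbb E\|E\|_{\rm op}^2=O(W_2^4\log n/n).
$$

These estimates prove (5). ∎

## IV. The Error-minimization Subspaces

### A. Earlier Guarantees

Low-rank estimation with absolute loss has been analyzed under a bound on the fitted entries or factors [17], [18]. Optimality conditions for the factorized problem under sparse corruption are studied in [19]. A bound on the entries prevents the fit from chasing a large fault. Problems $\mathcal P_1$ and $\mathcal P_2$ have no such bound, so we must control the cost of every low-rank matrix.

### B. A Uniform Law for the $L_1$ Cost

For a standard normal $g$, define

$$
h(t,\sigma)=\mathbb E|\sigma g-t|-\mathbb E|\sigma g|=\int_0^{|t|}\Pr(\sigma|g|\le s)\,ds,
\qquad H(\Delta)=\sum_{i,j}h(\Delta_{ij},\sigma_{ij}).
$$

The function $h$ is jointly convex for $\sigma\ge0$, increasing in $|t|$, and decreasing in $\sigma$. It lies between $c\min(t^2/\sigma,|t|)$ and $\min(t^2/(2\sigma),|t|)$. Under (A3),

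$$
H(\Delta)\le\sum_{i,j}\varphi(\Delta_{ij})\le n^2\varphi(\|\Delta\|_2/n).\tag{6}
$$

**Proposition 3.** *Let $\Sigma$ be any nonnegative $D\times N$ pattern, without assumptions (A1)–(A3), and let $n\ge2$. With probability at least $1-C/n$, every $\Delta$ of rank at most $r$ satisfies*

$$
\Big|\,\|E-\Delta\|_1-\|E\|_1-H(\Delta)\Big|\le\tfrac12H(\Delta)+C\,W_1\log^5n,
$$

*where $C$ depends only on $r$.*

In particular, subtracting a low-rank matrix can reduce $\|E\|_1$ by at most $CW_1\log^5n$. Erasing the heaviest row or column already reduces it by order $W_1$, so the error term is tight up to logarithms.

The proof rests on the fact that, outside a few rows, a large entry of a low-rank matrix is accompanied by many others. We obtain this by repeatedly removing maximum-volume bases, in the manner of coreset peeling [20].

**Lemma 2.** *The rows of a matrix $\Delta$ of rank at most $r$ can be ordered so that, for all $i,j$, at least $i/r$ indices $i'\le i$ satisfy $|\Delta_{i'j}|\ge|\Delta_{ij}|/r$.*

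*Proof:* Among the rows not yet placed, choose a basis of their span of maximum volume, and place it next. Repeat, and put any zero rows last. By Cramer's rule, a row is a combination of each earlier basis with coefficients in $[-1,1]$. Each earlier basis thus supplies one index $i'$, and $i$ itself supplies another. A nonzero row in position $i$ belongs to basis number at least $i/r$. ∎

*Proof of Proposition 3:* Put $\ell=\log n$. For a set $B$ of entries, let

$$
Z_B(\Delta)=\sum_{(i,j)\in B}\big(|E_{ij}-\Delta_{ij}|-|E_{ij}|-h(\Delta_{ij},\sigma_{ij})\big).
$$

*1) Two bounds on $Z_B$.* The quantity $|E_{ij}-\Delta_{ij}|-|E_{ij}|-|\Delta_{ij}|$ lies in $[-2|E_{ij}|,0]$. On the event $\max|g_{ij}|\le3\sqrt\ell$, we therefore have, for all $B$ and $\Delta$,

$$
|Z_B(\Delta)|\le C\sqrt\ell\sum_{(i,j)\in B}\sigma_{ij}.\tag{7}
$$

Next let $B=I\times J$ and $m=\max(|I|,|J|)$. Consider the supremum of $|Z_B(\Delta)|$ over matrices of rank at most $r$ with $\max_B|\Delta_{ij}|\le t$. Their restrictions to $B$ have nuclear norm at most $t\sqrt{r|B|}$. By (1), the supremum has mean at most $Ct\sqrt{|B|m}$. Changing one $E_{ij}$ changes it by at most $2t$.

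There are at most $(n+1)^{2m}$ rectangles for each $m$, and $O(\ell)$ dyadic values of $t$ between $W_1/n^2$ and $W_1$. McDiarmid's inequality and a union bound give, with probability at least $1-C/n$,

$$
|Z_B(\Delta)|\le C\Big(\max_B|\Delta_{ij}|+W_1/n^2\Big)\sqrt{|B|\,m\,\ell}\tag{8}
$$

for all rectangles and all $\Delta$ of rank at most $r$. When $\max_B|\Delta_{ij}|>W_1$, (8) follows from (7).

*2) An envelope for $\Delta$.* Order both the rows and the columns of $\Delta$ by Lemma 2, and write $H=H(\Delta)$. At least $ij/r^2$ entries of the leading $i\times j$ block have magnitude at least $|\Delta_{ij}|/r^2$. The $\sigma$'s in this block sum to at most $W_1\min(i,j)$. By Jensen's inequality,

$$
H\ge\frac{ij}{r^2}\,h\Big(\frac{|\Delta_{ij}|}{r^2},\ \frac{r^2W_1}{\max(i,j)}\Big).
$$

It follows that

$$
|\Delta_{ij}|\le C\Big(\frac H{ij}+\sqrt{\frac{HW_1}{ij\max(i,j)}}\Big).\tag{9}
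$$

*3) Summation.* Let $w$ be a power of two. By (7), the entries with $i<w$ or $j<w$ contribute at most $C\sqrt\ell\,wW_1$. Split the others into rectangles $[x,2x)\times[y,2y)$, where $x,y\ge w$ are powers of two. By (8) and (9), each rectangle contributes at most

$$
C\sqrt\ell\,\Big(\frac H{\sqrt{\min(x,y)}}+\sqrt{HW_1}+\frac{W_1}{\sqrt n}\Big).
$$

The total is at most $C(\sqrt\ell\,wW_1+\ell^{3/2}H/\sqrt w+\ell^{5/2}\sqrt{HW_1}+W_1)$. Take $w$ of order $\ell^3$, large enough that the second term contributes at most $H/4$. The third contributes at most $H/4+C\ell^5W_1$. ∎

### C. The Cost of Staying Near the Signal Subspace

For the converses, we bound how much a subspace near $U$ can lower the cost. Let $\theta_0=1/(8\sqrt A)$. Assumption (A2) gives $\|Us\|_1\ge\sqrt{D/A}\,\|s\|_2$. If $\theta(R)\le\theta_0$ and $B$ is a set of at most $\eta D$ rows, then

$$
\sum_{i\notin B}|(Rs)_i|-\sum_{i\in B}|(Rs)_i|\ge\sqrt D\,\big(A^{-1/2}-2\theta_0-2\sqrt\eta\big)\|s\|_2\ge c\sqrt n\,\|s\|_2.\tag{10}
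$$

**Lemma 3.** *Fix $0<\theta\le\theta_0$. There are a constant $T\ge1$, depending on $\theta$ and (A3), and a set $J$ of at least $(1-\theta^2)N$ columns with the following property. With probability at least $0.9-o(1)$, every $M=[Rs_1\cdots Rs_N]$ with $\theta(R)\le\theta$ satisfies*

$$
\|X-M\|_1-\|X\|_1\ge\frac{cn}T\sum_{j\in J}\varphi\Big(\frac{\|s_j\|_2}{\sqrt n}\Big)-C\big(n^2\varphi(\lambda)+\theta^2nq_{\max}+Tn\big).
$$

*The constants $c,C$ do not depend on $\theta$ or $T$.*

*Proof:* By (A3), choose $T$ so that $J=\{j:q_j\le T\}$ is large enough. Put $w_j=T$ on $J$ and $w_j=q_{\max}$ elsewhere. Let

$$
d_j=\|x_j-Rs_j\|_1-\|x_j\|_1,\qquad \Phi_j=\sum_i\varphi(L_{ij}).
$$

Then $\mathbb E\sum_j\Phi_j\le Cn^2\varphi(\lambda)$ and $\|L_{:,j}\|_1\le D+\Phi_j$.

Whp, $\sum_i|g_{ij}|\le D$ for all $j$. Applying (10) with $B=\{i:\sigma_{ij}>w_j\}$ gives

$$
d_j\ge c\sqrt n\,\|s_j\|_2-2Dw_j-2\|L_{:,j}\|_1.
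$$

Call column $j$ large if $\|s_j\|_2\ge C_1\sqrt n\,w_j$. For a suitable $C_1$, large columns satisfy $d_j\ge c\sqrt n\,\|s_j\|_2-2\Phi_j$.

For the other columns, convexity gives $h(t-l,\sigma)-h(l,\sigma)\ge2h(t/2,\sigma)-2h(l,\sigma)$. Together with (10) and Jensen's inequality, this yields, for fixed $R$ and $s_j$,

$$
\mathbb E[d_j\mid V]\ge3c_1\|s_j\|_2^2/w_j-2\Phi_j
$$

with a constant $c_1>0$. We control the deviations by an offset process, as in [21]:

$$
Y=\sup_{R,s_1,\dots,s_N}\ \sum_j\big(\mathbb E[d_j\mid V]-d_j-2c_1\|s_j\|_2^2/w_j\big)\ge0.
$$

We may assume $\|R-U\|_{\rm op}\le2\theta$. Apply (1) conditionally on $V$, with sign vectors $\varepsilon_j\in\{\pm1\}^D$, and maximize over each $s_j$. This gives

$$
\mathbb EY\le C\,\mathbb E\sup_R\sum_jw_j\|R^T\varepsilon_j\|_2^2
\le C\Big(\sum_jw_j+\theta^2n\max_jw_j\Big)\le C(Tn+\theta^2nq_{\max}).
$$

Apply Markov's inequality to $Y$ and $\sum_j\Phi_j$. Use the bound on $Y$ for the matrix $M$ with its large columns set to zero, and add the estimates for the large columns. ∎

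### D. Free Low-rank Fitting

**Proposition 4.** *Problem $\mathcal P_1$ is consistent if*

$$
\lambda\ge\big(\sqrt{\kappa W_1}/n+W_1/n^2\big)\log^6n,
$$

*and inconsistent if $\lambda=o(\Lambda(W_1))$.*

The bounds agree up to logarithms whenever $\kappa=O(1+W_1/n^2)$. This includes all patterns with bounded row and column levels.

*Proof: Consistency.* Let $M=RS^T$ be optimal, and put $\Delta=M-L$ and $Q=W_1\log^5n$. Since $\|E-\Delta\|_1\le\|E\|_1$, Proposition 3 gives $H(\Delta)\le CQ$ whp. By hypothesis, $\kappa Q=o(\lambda^2n^2)$ and $Q=o(\lambda n^2)$. We first recover the row space in $L_1$, and then the column space in $L_2$.

Order the rows of $\Delta$ by Lemma 2 with $r=2K$. Let $I$ consist of the positions $i\ge4K\eta D$, and let $t_j=\max_{i\in I}|\Delta_{ij}|$. Column $j$ has at least $2\eta D$ entries of magnitude at least $t_j/(2K)$. At least $\eta D$ of them have $\sigma_{ij}\le q_j$. This column therefore contributes at least $cn\min(t_j^2/q_j,t_j)$ to $H(\Delta)$. By Cauchy–Schwarz,

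$$
\sum_jt_j\le C\big(\sqrt{\kappa Q}+Q/n\big)=o(\lambda n).
$$

The rows of $U$ outside $I$ have total squared norm at most $1/25$. By the Cauchy–Binet formula, some set $I_0\subset I$ of $K$ rows has $|\det(\sqrt D\,U_{I_0,:})|\ge c$. This matrix has bounded entries, so its inverse is bounded.

Put $G=\lambda\sqrt D\,U$ and $\tilde V^T=G_{I_0,:}^{-1}M_{I_0,:}$. Then $\|\tilde V-V\|_1=o(n)$. Uniformly over unit vectors $z$, we have $\|Vz\|_1/N\to\sqrt{2/\pi}$ and $\|Vz\|_2^2/N\to1$. Thus, for every $z$ and every set $B$ of at most $\eta N$ columns,

$$
\sum_{j\notin B}|(\tilde Vz)_j|-\sum_{j\in B}|(\tilde Vz)_j|\ge\tfrac N2\|z\|_2.\tag{11}
$$

In particular, $\tilde V$ has rank $K$. Hence $M=\tilde G\tilde V^T$ for a matrix $\tilde G$ with the same range as $R$.

Setting row $i$ of $M$ to zero cannot improve the fit. Apply (11) with $B_i=\{j:\sigma_{ij}>p_i\}$. Whp, for all $i$,

$$
\tfrac N2\|\tilde G_{i,:}\|_2\le2\sum_{j\notin B_i}|X_{ij}|\le CN(\lambda+\kappa).
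$$

So $d_i=\|\tilde G_{i,:}-G_{i,:}\|_2\le C(\lambda+\kappa)$.

Since $\Delta=(\tilde G-G)\tilde V^T+G(\tilde V-V)^T$, (11) also gives $\sum_{j\notin B_i}|\Delta_{ij}|\ge Nd_i/2-o(N\lambda)$, uniformly in $i$. Either $d_i=o(\lambda)$, or Jensen's inequality shows that row $i$ contributes at least $Nh(d_i/4,\kappa)\ge cNd_i^2/(\lambda+\kappa)$ to $H(\Delta)$. Therefore

$$
\|\tilde G-G\|_2^2\le o(n\lambda^2)+C(\lambda+\kappa)Q/n=o(n\lambda^2),
$$

and $\theta(R)\le\|\tilde G-G\|_2/(\lambda\sqrt D)\to0$.

*Inconsistency.* Here $n^2\varphi(\lambda)=o(W_1)$. By Lemma 1, we may assume $W_1/n\to\infty$. Since $nq_{\max}\le CW_1$, Lemma 3 shows that every fit with $\theta(R)\le\theta$ costs at least $\|X\|_1-C\theta^2W_1-o(W_1)$. By (2), fitting only the heaviest row or column costs at most $\|X\|_1-W_1/40$. For small $\theta$, with probability at least $0.8-o(1)$, no fit with $\theta(R)\le\theta$ is optimal. ∎

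### E. Reconstruction-error Minimization

Problem $\mathcal P_2$ must use the coefficients $R^Tx_j$, so noise leaks into its fit. A small tilt of $R$ removes the leakage from $o(n)$ rows and columns. The rest cannot be removed, and $\nu_\delta$ measures it.

**Lemma 4.** *Fix $\delta\in(0,1)$ with $\nu=\nu_\delta>0$. There is a $\gamma>0$, depending on $\delta,K,A$, such that the following holds with probability at least $0.4$ for large $n$. Every $R$ with $\theta(R)\le\gamma$ has $\|R^Te_j\|_2\ge\gamma\nu$ for at least $\gamma n$ columns.*

*Proof:* Constants here may depend on $\delta$, and $\mu_k(\cdot)$ denotes the $k$th largest singular value.

Choose $0\le\Sigma'\le\Sigma$ entrywise to maximize $\|\Sigma'\|_2$, subject to every row and column having squared norm at most $n\nu^2$. Every entry with $\sigma'_{ij}<\sigma_{ij}$ lies in a row or column that attains this bound. If more than $\delta n$ rows or more than $\delta n$ columns attain it, then $\|\Sigma'\|_2^2\ge\delta n^2\nu^2$. Otherwise, deleting them shows that $\|\Sigma'\|_2^2\ge n^2\nu^2$.

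Write $E=E'+E''$, with independent Gaussian terms and with $E'$ of pattern $\Sigma'$. Chebyshev's inequality gives $\|E'\|_2^2\ge\delta n^2\nu^2/2$ whp. Expanding the trace gives $\mathbb E\,\mathrm{tr}[(E'E'^T)^2]\le3n^3\nu^4$. By Markov and Cauchy–Schwarz, with probability at least $0.9-o(1)$, at least $cn$ singular values of $E'$ exceed $c\sqrt n\,\nu$.

Both $E'+E''$ and $E'-E''$ have the law of $E$, and $2\mu_{2k-1}(E')\le\mu_k(E'+E'')+\mu_k(E'-E'')$. Hence, for some $k\ge cn$,

$$
\Pr\big(\mu_k(E)\ge c\sqrt n\,\nu\big)\ge0.44.\tag{12}
$$

Delete any $\lceil\gamma n\rceil\le k/2$ columns of $E$. Let $P$ project onto the top $\lfloor k/2\rfloor$ left singular vectors of what remains. By interlacing, their singular values are at least $\mu_k(E)$.

For random signs $\xi$, the function $\|P\,\mathrm{diag}(\xi)U\|_2$ is convex and $\sqrt{A/D}$-Lipschitz. By (A2), its mean square is at least $\lfloor k/2\rfloor/(AD)$. Talagrand's inequality shows that it exceeds some $c_1>0$ except with probability $4e^{-c_2n}$, where $c_1,c_2$ do not depend on $\gamma$. For small $\gamma$, a union bound covers all deleted sets. Since $\mathrm{diag}(\xi)E$ has the law of $E$, whp $\|PU\|_2\ge c_1$ for all deleted sets.

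Now take $\gamma$ small enough that $\theta(R)\le\gamma$ implies $\|PR\|_2\ge c_1/2$. Delete the columns with the largest $\|R^Te_j\|_2$. On the event in (12), the remaining columns satisfy $\sum\|R^Te_j\|_2^2\ge cn\nu^2$. Every deleted column therefore has $\|R^Te_j\|_2\ge c\nu$. ∎

**Proposition 5.** *Problem $\mathcal P_2$ is consistent if $\lambda\ge\Lambda(W_1)\log^6n$ and $\nu_\delta/\sqrt n=o(\lambda)$ for every fixed $\delta>0$. It is inconsistent in each of these cases:*

*(i) $nq_{\max}=O(W_r)$ and $\lambda=o\big(\Lambda(W_r)+\nu_\delta/\sqrt n\big)$ for some fixed $\delta>0$;*

*(ii) $\sigma_{ij}=\tau_j$ for all $i,j$, and $\lambda=o(\Lambda(W_1))$.*

The bounds thus agree up to logarithms for every pattern in which $W_r$ is comparable to $W_1$, and for every pattern of whole-measurement faults.

*Proof: Consistency.* For fixed $\delta$, interlacing gives $\mu_{\lceil3\delta n\rceil+1}(E)=O_P(\nu_\delta\sqrt{n/\delta})$. Letting $\delta\to0$ slowly, we find a deterministic $k=o(n)$ with $\mu_{k+1}(E)=o_P(n\lambda)$.

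Let $P$ project onto the top $k$ left singular vectors of $E$. By sign symmetry, $\mathbb EP$ is diagonal, so $\mathbb E\|PU\|_2^2\le Ak/D\to0$. An orthonormal basis $R_0$ for the range of $(I-P)U$ therefore satisfies $\|R_0R_0^TX-L\|_2=o_P(n\lambda)$.

Let $R$ be optimal and put $\Delta=RR^TX-L$. Apply Proposition 3 to both $R$ and $R_0$, and use (6). This gives

$$
H(\Delta)=o_P\big(n^2\varphi(\lambda)\big).
$$

An entry with $\sigma_{ij}\le T$ and $|\Delta_{ij}|>\epsilon\lambda$, where $\epsilon\le1$, contributes at least $c\epsilon^2\varphi(\lambda)/T$ to $H(\Delta)$. By (A3), there is a deterministic $\epsilon_n\to0$ such that whp at most $\epsilon_n^2n^2$ entries of $\Delta$ exceed $\epsilon_n\lambda$ in magnitude.

Let $J$ be the set of columns with fewer than $\epsilon_nn$ such entries, so that $|J^c|\le\epsilon_nn$. Order the rows by Lemma 2, and let $I$ consist of the positions $i\ge2K\epsilon_nn$. Then

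$$
|\Delta_{ij}|\le2K\epsilon_n\lambda\quad\text{on }I\times J.\tag{13}
$$

Consider the span of the top $k$ right singular vectors of $E$ and the coordinate vectors indexed by $J^c$. For each fixed $J$, it has dimension $o(n)$ and is independent of $V$. Let $Y$ be the projection of $V$ onto its orthogonal complement. There are $e^{o(n)}$ possible sets $J$, so the chi-square tail bound gives $\|Y-V\|_2=o_P(\sqrt n)$ for all of them at once. Also, $\|EY\|_2=o_P(\lambda n^{3/2})$.

Consequently, both $XY$ and $LY$ equal $\lambda\sqrt D\,N\,(U+o_P(1))$. The matrix $Y$ is supported on $J$, so (13) gives $\|(\Delta Y)_{I,:}\|_2=o_P(\lambda n^{3/2})$. Hence $(RR^TU-U)_{I,:}\to0$. Since $U_{I^c,:}\to0$ by (A2), we obtain $\|RR^TU\|_2^2\to K$, and so $\theta(R)\to0$.

*Inconsistency in case (i).* Let the competitor consist of $K$ coordinate vectors, including that of the heaviest row. By (2), it costs at most $\|X\|_1-W_r/40$ with probability at least $0.9$. Choose $\theta$ so small that the term $C\theta^2nq_{\max}$ in Lemma 3 is at most $W_r/80$. Along a subsequence, one of two situations occurs.

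First, suppose $\lambda=o(\Lambda(W_r))$. By Lemma 1, we may assume $W_r/n\to\infty$. The other negative terms in Lemma 3 are then $o(W_r)$. The competitor beats every $R$ with $\theta(R)\le\theta$.

Second, suppose $\lambda=o(\nu_\delta/\sqrt n)$. By Lemma 1, we may assume $\nu_\delta\to\infty$. Take also $\theta\le\gamma$ and $\theta^2\le\gamma/4$. Since $\|L\|_2^2=o_P(n\nu_\delta^2)$, Lemma 4 gives $\|R^Tx_j\|_2\ge\gamma\nu_\delta/2$ for at least $\gamma n/2$ columns of the set $J$ of Lemma 3. The positive term in that lemma is then at least a constant times $n^2\varphi(\nu_\delta/\sqrt n)$. This dominates $n^2\varphi(\lambda)+Tn$. The competitor wins with probability at least $0.2-o(1)$.

*Inconsistency in case (ii).* We may assume $W_1/n\to\infty$. Let $\tau_l$ be the largest $\tau_j$, so that $D\tau_l\le W_1\le n\tau_l$. Let $\Pi$ be a rank-$K$ orthogonal projector, determined by $x_l$, whose range contains $x_l$. Put $d_j=\|(I-\Pi)x_j\|_1-\|x_j\|_1$.

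Given $V$ and $x_l$, the $d_j$ with $j\ne l$ are independent. Each entry of $(I-\Pi)e_j$ is Gaussian with variance at most $\tau_j^2$. By (6), the conditional means of these $d_j$ sum to at most $H((I-\Pi)L)=o_P(W_1)$.

Since $|d_j|\le\sqrt D\,\|\Pi x_j\|_2$, their conditional variances sum to at most $D(K\sum_j\tau_j^2+\|L\|_2^2)$. This is $o_P(W_1^2)$, by (A3) and the inequality $\Lambda(W_1)\le W_1/n^{3/2}$.

By (2), $d_l=-\|x_l\|_1\le-cW_1$ with probability at least $0.9$. So $\Pi$ lowers the cost by at least $cW_1$. By Lemma 3, no $R$ with sufficiently small $\theta(R)$ does as well. ∎

## V. Comparative Studies

We begin with the suggestion in [1] that $L_1$ subspaces are always preferable to $L_2$ subspaces.

**Proposition 6.** *For any fault pattern, suppose that $\mathcal P^{L_2}$ is consistent at strength $\lambda$. Then $\mathcal P_1$ and $\mathcal P_2$ are consistent at strength $\lambda\log^7n$, and $\mathcal P_3$ is consistent at any strength $\lambda'$ with $\lambda'/\lambda\to\infty$.*

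*Proof:* By Proposition 2, applied along subsequences, $\lambda n/W_2$ is bounded away from zero. By Cauchy–Schwarz, each of $W_1$, $\|\Sigma\|_2$, $\Xi$, and $n\nu_\delta$ is at most $\sqrt n\,W_2$. Also, $W_1\ge n$ and $\kappa\le CW_1/n$. Therefore $\sqrt{\kappa W_1}/n$, $\Lambda(W_1)$, $\nu_\delta/\sqrt n$, and $\Gamma/n^{3/2}$ are all $O(W_2/n)$. Apply Propositions 1, 4, and 5. ∎

We now compare the three $L_1$ subspaces with one another. A random variable $\tau\ge1$ has *tail index* $\alpha>0$ if $\Pr(\tau\ge t)$ is within constant factors of $t^{-\alpha}$ for $t\ge1$.

**Proposition 7.** *For the four patterns defined below, the threshold exponents are those of Table I. In particular, the smallest exponent belongs to $\mathcal P_1$ alone in Case 3, to $\mathcal P_2$ alone in Case 4, and to $\mathcal P_3$ alone in Case 2 with $\alpha>1$.*

The four cases constitute the proof. The symbols $\approx$ and $\lesssim$ suppress factors $n^{o(1)}$. For random patterns we condition on $\Sigma$; the estimates hold whp, and (A3) follows from the law of large numbers.

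### Case 1 - Impulsive Entries

Let the $\sigma_{ij}$ be i.i.d. with tail index $\alpha$. By Chernoff's and Markov's inequalities, for all dyadic $t\ge1$:

- each row and column has at most $(1+nt^{-\alpha})\log^2n$ entries of size at least $t$;
- the whole pattern has at most $n^2t^{-\alpha}\log^2n$ such entries.

The largest entry is $\approx n^{2/\alpha}$, and all levels $p_i,q_j$ are bounded. Summing over dyadic $t$ gives

$$
W_r\approx W_1\approx\|\Sigma\|_2\approx\max(n,n^{2/\alpha}),\qquad W_2\approx\max(\sqrt n,n^{2/\alpha}).
$$

Suppose the entries in $[t,2t)$ occupy $m$ columns, with at most $d$ of them in a row. By Cauchy–Schwarz, they contribute at most $2t\sqrt{md}\lesssim nt^{1-\alpha/2}$ to $\Xi$. Hence $\Gamma\approx\max(n,n^{2/\alpha})$.

Deleting the $o(n)$ rows with an entry above $(n\log^3n)^{1/\alpha}$ shows that

$$
\nu_\delta/\sqrt n\lesssim\max(n^{-1/2},n^{1/\alpha-1})\lesssim\Lambda(W_1).
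$$

Propositions 1, 2, 4, and 5 give the first row of the table.

### Case 2 - Impulsive Measurements

Let $\sigma_{ij}=\tau_j$, with $\tau_j$ i.i.d. of tail index $\alpha$. Then

$$
W_1\approx n^{1+1/\alpha},\qquad W_2\approx n^{1/2+1/\alpha},\qquad \kappa\approx\max(1,n^{1/\alpha-1}),\qquad \nu_\delta=O(1).
$$

Since $\Xi=\sum_j\tau_j\le C\|\Sigma\|_2$, we also have $\Gamma\approx\max(n,n^{1/2+1/\alpha})$. The same propositions give the second row.

The reason for the advantage of $\mathcal P_3$ is simple. An entrywise loss sees a signal below the noise floor only to second order in $\lambda$. Problem $\mathcal P_3$ combines the sensors before taking absolute values, and sees it to first order. For $\alpha\ge2$, it is the only one of the four that attains the exponent $-1/2$ in both Case 1 and Case 2.

### Case 3 - Scattered Faults

Let $D=N$ and $\sigma_{ii}=n^\beta$ with $\beta>1/2$, and let all other entries equal one. All levels equal one. For $\delta\le1/4$,

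$$
W_r=W_1\approx\max(n,n^\beta),\qquad W_2\approx n^\beta,\qquad \Gamma\approx n^{\beta+1/2},\qquad \nu_\delta\approx n^{\beta-1/2}.
$$

The third row follows. Only $\mathcal P_1$ can choose its coefficients so as to ignore the bad entry of each measurement.

### Case 4 - Faulty Sensors

Let a set $F$ of $k=\lfloor n/\log n\rfloor$ rows have $\sigma_{ij}=\tau=n^\beta$ with $\beta>1$, and let all other entries equal one. Then

$$
W_r\approx W_1\approx\Gamma\approx n\tau,\qquad W_2\approx\sqrt n\,\tau,\qquad \kappa\approx\tau,\qquad q_{\max}=1,\qquad \nu_\delta=O(1).
$$

The propositions give the fourth row, except for the inconsistency of $\mathcal P_1$. We prove it for $\lambda=o(k\tau/n^{3/2})$.

*A fit that exploits the faulty rows.* Let $v$ be the first column of $V$. Adding multiples $yv^T$ to rows of $L$ keeps the rank at most $K$. For $i\in F$,

$$
\sum_j\big(|E_{ij}|-|E_{ij}-yv_j|\big)\ge y\sum_jv_j\,\mathrm{sgn}(E_{ij})-2\sum_j\big(|yv_j|-|E_{ij}|\big)_+.
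$$

Choose the best $y\in\{0,\pm\tau/(4\|v\|_2)\}$ for each such row. Given $V$, the gains are independent and nonnegative, with second moment at most $\tau^2/16$. By Khintchine's inequality, their mean is at least $\tau/(4\sqrt2)-\tau/16>\tau/9$. Whp, the optimal cost is therefore at most $\|E\|_1-k\tau/10$.

*Fits near $U$.* Let $M=RS^T$ with $\theta(R)=o(1)$. Put $\Delta=M-L$ and $m=\|\Delta_{F^c,:}\|_1$. Whp, the healthy rows change the cost by at least $m-2n^2$ relative to the fit $L$. By convexity, the faulty rows change it by at least

$$
-\langle\mathrm{sgn}(E_{F,:}),\Delta_{F,:}\rangle\ge-C\sqrt n\,\|\Delta_{F,:}\|_2,
$$

since $\Delta$ has rank at most $2K$.

Inequality (10) with $B=F$ gives $\|S\|_2\le C(\|L\|_2+m/\sqrt n)$. Since $\|R_{F,:}\|_{\rm op}=o(1)$, we have $\|\Delta_{F,:}\|_2\le C\lambda n+o(m/\sqrt n)$. The cost of $M$ is thus at least

$$
\|E\|_1-C(n^2+\lambda n^{3/2})=\|E\|_1-o(k\tau).
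$$

So $M$ is not optimal, and Proposition 7 is proved. ∎

In this case $\mathcal P_1$ assigns large loadings to the faulty sensors in order to fit their noise. Problem $\mathcal P_2$ avoids doing so, because it uses the same loadings to compute its coefficients.

## VI. Conclusions

Within the model of Section II, the answer to the question of [1] depends on where the faults lie. Each of the three $L_1$ subspaces is the unique best on a natural fault pattern, by a polynomial margin. None of them is ever worse than the $L_2$ subspace by more than a polylogarithmic factor.

The results have three limits. First, the thresholds of $\mathcal P_3$ and $\mathcal P^{L_2}$ are determined for every pattern, but our bounds for $\mathcal P_1$ and $\mathcal P_2$ meet only on the classes identified above. Case 4 shows that $\Lambda(W_1)$ is not the threshold of $\mathcal P_1$ in general. Second, the errors are conditionally independent and centered, so coordinated outliers are not covered. Third, we analyzed exact optimizers. Whether efficient iterations attain the same thresholds is open.
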